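# A Square-Root Threshold for Influence Maximization with Almost Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization asks for $k$ seeds that start the largest expected cascade in a network. Li, Chen, Sun and Zhang studied general threshold models in which $\ell$ nodes are $\varepsilon$-almost submodular. Their approximation ratio $(1-\varepsilon)^\ell(1-1/e)$ is constant only for $\varepsilon=O(1/\ell)$, while their hardness theorem concerns constant $\varepsilon$. We locate the transition for threshold functions whose marginal gains are almost diminishing. This class contains their hardness gadget and both families in their experiments.

Suppose that at each node $v$, the marginal gain of a neighbor is at least $1-\kappa_v$ times its gain on any larger set, where $\kappa_v\le1/8$, and suppose $\sum_v\kappa_v^2\le\mu^2$. For every fixed $\mu>0$, we show that the ratio $(1-1/e)e^{-\mu/11}$ is NP-hard to achieve. We then show that plain greedy achieves $(1-1/e)e^{-28\mu-72\mu^2}$, up to sampling error, on every directed graph. The optimal loss from $1-1/e$ is therefore $\Theta(\mu)$ for small $\mu$. With $n^\gamma$ non-submodular nodes, constant-factor approximability ends when the $\kappa_v$ exceed order $n^{-\gamma/2}$.

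## 1 Introduction

In the influence maximization problem of Kempe, Kleinberg and Tardos [1], we choose $k$ initially active nodes so that a random cascade reaches as many nodes as possible. Mossel and Roch [2] proved that submodular threshold functions give a submodular influence spread. In that case greedy achieves the ratio $1-1/e$.

Li, Chen, Sun and Zhang [3] asked how much of this guarantee survives when $\ell$ threshold functions are only within a factor $1-\varepsilon$ of submodular. They obtained the ratio $(1-\varepsilon)^\ell(1-1/e)$. They also proved polynomial inapproximability for constant $\varepsilon$ and $\ell=n^\gamma$, by arranging copies of a two-input gadget in binary trees. The trees have size exponential in $1/\varepsilon$. These two results thus leave open the range from $\varepsilon\approx1/\ell$ to $\varepsilon\approx1/\log n$.

We show that for their gadget the transition occurs at $\varepsilon\approx1/\sqrt\ell$. Our results are stated in terms of the *defect* of a threshold function, which is the relative amount by which its marginal gains can fail to diminish. Every concrete $\varepsilon$-almost submodular function in [3] has defect at most $3\varepsilon$. The quantity that governs approximability is the Euclidean norm $\mu$ of the vector of defects.

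We first replace the binary tree by a square array. This gives hardness of the ratio $(1-1/e)e^{-\mu/11}$, and of every constant ratio once $n^\gamma$ nodes may have defect $\omega(n^{-\gamma/2})$ (Theorem 1).

We then show that this scale is optimal. If all defects are at most $1/8$, the influence spread has submodularity ratio at least $e^{-28\mu-72\mu^2}$ (Theorem 3). The graph may have cycles, and the bound has no further dependence on $n$, $k$ or the degrees. It yields a guarantee for plain greedy, which [3] uses as a baseline without one. It also shows that a probabilistic-AND gate with fixed small error needs exactly $\Theta(\varepsilon^{-2})$ copies of their gadget.

The positive result has two limitations. Theorem 3 is false for arbitrary $\varepsilon$-almost submodular functions, as we show in Section 4.2. Also, we have not optimized constants, so our ratio exceeds that of [3] only when $\varepsilon$ is small and $\ell$ is large.

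**Related Work.** The closest work besides [3] is by Schoenebeck and Tao [4]. They prove $n^\tau$-inapproximability for every fixed 2-quasi-submodular threshold function, with $\tau$ depending on the function. In our setting the functions approach submodularity polynomially fast. Horel and Singer [5] prove exponential query lower bounds for approximately submodular maximization at noise levels just above $n^{-1/2}$. Their noise acts on an oracle for the objective, whereas our networks are explicit and the perturbations are local.

Bounded ratios between marginal gains were considered by Lehmann, Lehmann and Nisan [6]. The submodularity ratio and its greedy guarantee are due to Das and Kempe [7].

Our proofs borrow three further ideas. The square array is a Wright–Fisher population with selection, in which selection is classically known to matter once it exceeds the inverse population size [8]. Lemma 5 adapts the antisense coupling of [2]. The recursion in Corollary 8 follows the fault-tolerant circuits of Kleitman, Leighton and Ma [9].

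## 2 Preliminaries

For a set function $f$, write $f(u\mid A)=f(A\cup\{u\})-f(A)$. The function is *submodular* if $f(u\mid A)\ge f(u\mid B)$ whenever $A\subseteq B$ and $u\notin B$.

**Definition 1** (General Threshold Model [1]). *A network is a directed graph $(V,E)$ on $n$ nodes, with a monotone function $f_v:2^{N^{in}(v)}\to[0,1]$ satisfying $f_v(\emptyset)=0$ at each node. The thresholds $\theta_v$ are independent and uniform on $(0,1)$. Seeds start active. Any other node $v$ becomes permanently active once its set $A$ of active in-neighbors satisfies $f_v(A)\ge\theta_v$.*

We abbreviate $f_v(A\cap N^{in}(v))$ to $f_v(A)$. Let $P_S(t)$ be the probability that seed set $S$ activates $t$, and let $\sigma(S)=\sum_tP_S(t)$. The optimum is $\mathrm{OPT}=\max_{|S|=k}\sigma(S)$, where any node may be a seed. A *linear* node of in-degree $d$ has $f_v(A)=|A|/d$.

**Definition 2** ($\varepsilon$-Almost Submodular [3]). *A function $f$ is $\varepsilon$-almost submodular ($\varepsilon$-AS) if $(1-\varepsilon)\bar f\le f\le\bar f$ for some submodular $\bar f$.*

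**Definition 3** (Defect). *The defect $\kappa_v$ of a node is the least number in $[0,1]$ such that*
$$f_v(u\mid A)\ge(1-\kappa_v)\,f_v(u\mid B)\qquad\text{for all }A\subseteq B,\ u\notin B.$$
*The total defect of a network is $(\sum_v\kappa_v^2)^{1/2}$.*

Submodular nodes have defect zero. The three $\varepsilon$-AS functions of [3] have the following defects, where $d\ge3$ is the in-degree.

- The *basic gadget* $g_\varepsilon$ has two inputs and takes the values $0,\frac{1-\varepsilon}2,1$ on sets of size $0,1,2$. Its marginals are $(1\pm\varepsilon)/2$, so its defect is at most $2\varepsilon$.
- The function $\varepsilon$-AS-1 is $(|A|/d)^\beta$ with $d^{1-\beta}=1-\varepsilon$. Its marginals lie in $[(1-\varepsilon)/d,\ \beta/d]$, and $\beta\le1/(1-\varepsilon)$. Its defect is at most $2\varepsilon$.
- The function $\varepsilon$-AS-2 is $(1-\varepsilon)|A|/d$ for $|A|\le2$ and $|A|/d$ otherwise. Its marginals lie in $[(1-\varepsilon)/d,\ (1+2\varepsilon)/d]$, so its defect is at most $3\varepsilon$.

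More generally, an $\varepsilon$-AS threshold function satisfies $0\le f-(1-\varepsilon)\bar f\le\varepsilon$, and hence $f(u\mid B)\le f(u\mid A)+2\varepsilon$. If all its marginals are at least $p$, its defect is at most $2\varepsilon/p$.

## 3 Inapproximability at the Square-Root Scale

This section shows that the basic gadget causes hardness even when $\varepsilon$ is polynomially small.

**Theorem 1.**

*(a) For every fixed $\mu>0$, it is NP-hard to approximate influence maximization within $(1-1/e)e^{-\mu/11}$ on networks of total defect at most $\mu$.*

*(b) Fix a rational $\gamma\in(0,1]$ and a function $\kappa(n)\le 1$ with $\kappa(n)n^{\gamma/2}\to\infty$. Every constant ratio is NP-hard on networks with at most $n^\gamma$ non-submodular nodes, each of which is $\kappa(n)$-AS and has defect at most $\kappa(n)$.*

*In both parts the hard networks are acyclic, and all their non-submodular nodes are basic gadgets $g_\varepsilon$ with $\varepsilon=o(1)$.*

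We construct a *square gadget* of width $w$ on a nonempty set $V_0$ of input nodes. It has layers $V_1,\dots,V_w$, each consisting of $w$ nodes with threshold function $g_\varepsilon$. The two inputs of a node in $V_i$ are private *relays*. Each relay is a linear node whose in-neighborhood is $V_{i-1}$. The gadget has $3w^2$ nodes outside $V_0$, of which $w^2$ are non-submodular.

Let $x_i$ be the fraction of $V_i$ that becomes active, and define
$$\Phi_\beta(x)=x\,e^{-\beta(1-x)}.$$
If $x_0=1$, then $x_w=1$. The next lemma shows that a smaller initial fraction decays, even when some seeds are placed inside the gadget.

**Lemma 2.** *Let $0<\varepsilon\le1$ and $\lambda=\varepsilon w$. If $x_0\le x\le1$ and at most $k$ of the gadget's nodes outside $V_0$ are seeds, then*
$$\mathbb E\,x_w\le\Phi_{\lambda/2}(x)+(1+\lambda)k/w.$$

*Proof.* First suppose that layer $i$ and its relays contain no seed, and condition on $x_{i-1}=a$. The nodes of $V_i$ are independently active with probability
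$$p=a^2+(1-\varepsilon)a(1-a).$$
Note that $p\le ae^{-\varepsilon(1-a)}$ and $1-p=(1-a)(1+\varepsilon a)$.

Let $0\le\beta\le\lambda/2$ and $s=\beta/w\le\varepsilon/2$. Let $Z$ be a Bernoulli variable with mean $p$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\,e^{-s(1-Z)}=e^{-s(1-p)}\,\mathbb E\,e^{s(Z-p)}\le e^{-s(1-p)(1-sp)}\le e^{-s(1-a)}.$$
The last step uses $(1+\varepsilon a)(1-\varepsilon a/2)\ge1$. By symmetry among the $w$ nodes of the layer,
$$\mathbb E\,\Phi_\beta(x_i)=p\left(\mathbb E\,e^{-s(1-Z)}\right)^{w-1}\le a\,e^{-(\varepsilon+\beta-s)(1-a)}\le\Phi_{\beta+\varepsilon/2}(a).$$

If the layer and its relays contain $k_i$ seeds, these raise $x_i$ by at most $k_i/w$. Moreover, $0\le\Phi_\beta'\le1+\lambda$ on $[0,1]$. With $\beta_i=\varepsilon(w-i)/2$, we obtain
$$\mathbb E\,\Phi_{\beta_i}(x_i)\le\mathbb E\,\Phi_{\beta_{i-1}}(x_{i-1})+(1+\lambda)k_i/w.$$
Sum over $i$, using $\beta_w=0$ and $\beta_0=\lambda/2$. $\square$

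To prove Theorem 1, we use the elements of a maximum coverage instance as $V_0$ and attach many linear nodes to $V_w$. Appendix A gives the details.

## 4 Approximation Algorithms

We now show that the scale in Theorem 1 cannot be lowered. We first prove a quantitative version of the Mossel–Roch theorem and then apply it to the greedy algorithm.

### 4.1 From Local Defects to the Global Submodularity Ratio

**Theorem 3.** *Suppose that every node has defect at most $1/8$ and the total defect is at most $\mu$. Put $\rho=e^{-28\mu-72\mu^2}$. Then for all $S,T\subseteq V$ and $t\in V$,*
$$\sum_{u\in T}\bigl(P_{S\cup\{u\}}(t)-P_S(t)\bigr)\ \ge\ \rho\,\bigl(P_{S\cup T}(t)-P_S(t)\bigr).$$

The main case is $S=\emptyset$. We run the cascade from $T$ and credit each active node to one seed, called its color. For each color, we alter the law of this process slightly, so that the color reaches only nodes that its seed could activate alone. We then bound the likelihood ratio for the color that reaches $t$.

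Fix $T$ and $t$ with $P_T(t)>0$. Let $\mathcal A$ be the event that $T$ activates $t$, and write $\mathbb E^*$ for expectation conditional on $\mathcal A$.

**The colored process.** Put
$$\xi_v=-\ln(1-\theta_v),\qquad H_v(A)=-\ln(1-f_v(A))\in[0,\infty].$$
The $\xi_v$ are independent exponential variables of mean one. Initially each seed $c\in T$ has color $c$, and all other nodes are uncolored. An edge $(u,v)$ is *pending* if $u$ is colored, $v$ is uncolored, and the edge has not been examined. Its color is that of $u$.

A step examines one pending edge $(u,v)$. If $A$ is the set of in-neighbors previously examined at $v$, the *interval* of the step is
$$J=\bigl(H_v(A),\,H_v(A\cup\{u\})\bigr].$$
The step *succeeds* if $\xi_v\in J$, and then $v$ receives the color of $u$. The process ends when no edge is pending.

Every colored node is active in the cascade from $T$, and the final colored set activates no further node. Thus the two sets coincide, whatever the order of the steps. Given the past, the variables $\xi_v-H_v(A)$ at uncolored nodes are again independent exponentials of mean one.

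A color is *live* if it has a pending edge. A color that is no longer live never becomes live again. The process therefore has a *first phase*, in which at least two colors are live, followed by a *second phase*, in which all steps have the same color. Either phase may be empty.

The *state* is the list of examined edges and their outcomes. The *share* $y_c$ of a color is the probability that $t$ ends with color $c$, given the state and $\mathcal A$. Shares depend on the rule for choosing edges. We choose a rule under which a color with more than half of the share waits until the other colors have stopped.

**Lemma 4.** *There is a randomized rule for choosing the next edge, depending only on the state, with the following property. At every first-phase state from which $\mathcal A$ has positive probability, each color $c$ that may be chosen has $y_c\le1/2$.*

*Proof.* We define the rule by backward induction on the number of examined edges. At states not covered by the statement, choose arbitrarily. Otherwise take pending edges $e,e'$ with different colors $c,c'$. Let $y,y'$ be the share vectors that result from choosing $e$ or $e'$, respectively, and following the already defined rule afterwards.

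If $y_c\le1/2$, choose $e$. If not, and $y'_{c'}\le1/2$, choose $e'$. In the remaining case $y_c>1/2>y'_c$. The probability of $\mathcal A$ does not depend on the choice, so randomizing between the edges gives the corresponding convex combination of $y$ and $y'$. Choose the combination that gives $c$ share $1/2$. Then $c'$ has share at most $1/2$. $\square$

We use this rule from now on, with an independent random coin for each step.

**The altered laws.** Put $\eta_v=4\kappa_v\le1/2$, and let $(0,h_v]$ be the union of the first-phase intervals at $v$. For a color $c$, define a rate $r$ on the interval of each step at $v$:
$$r(a)=\begin{cases}1-\eta_v&\text{in a first-phase step of color }c,\\1+3\eta_v&\text{in a first-phase step of another color},\\1-\eta_v&\text{in the second phase, if }a\le2h_v,\\1&\text{in the second phase, if }a>2h_v.\end{cases}$$
This rate is known when the step begins.

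Under the original law, a step looks for the first point of a rate-one Poisson process in $J$. If there is one, the step succeeds and that point is $\xi_v$. Let $\Pr_c$ be the law obtained by using rate $r$ instead, with the same rule for choosing edges. On the record of all steps and successful points, its density with respect to the original law is
$$L_c=\prod_{\text{steps}}r(\xi_v)^{\mathbf 1[\xi_v\in J]}\exp\Bigl(-\int_{J\cap(0,\xi_v]}(r(a)-1)\,da\Bigr).\tag{1}$$

**Lemma 5.** *For every $c\in T$, we have $\Pr_c[t\text{ receives color }c]\le P_{\{c\}}(t)$.*

*Proof.* We generate the outcomes of the steps from fresh independent uniform variables $\vartheta_v\in(0,1)$. Each node keeps an unused interval, initially $(0,1)$. A step at $v$ with success probability $q$ under $\Pr_c$ removes a $q$-fraction of this interval. It removes the piece from the left if the step has color $c$, and from the right otherwise. The step succeeds if the piece contains $\vartheta_v$. Given the past, the variables $\vartheta_v$ of uncolored nodes are independent and uniform on their unused intervals. Hence the outcomes have law $\Pr_c$.

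Suppose that $v$ receives color $c$ after the in-neighbors $u_1,\dots,u_j$ have been examined. Let $C$ be those with color $c$. Let $X$ be the sum of $f_v(u_i\mid\{u_1,\dots,u_{i-1}\})$ over $u_i\in C$, and let $O$ be the same sum over $u_i\notin C$.

Adding the members of $C$ in order gives $f_v(C)\ge(1-\kappa_v)X$. Adding the remaining neighbors to $C$ in order gives $X+O\le f_v(C)+O/(1-\kappa_v)$. With $\kappa'=\kappa_v/(1-\kappa_v)$, these imply
$$f_v(C)\ge X-\kappa'\min(X,O).$$

Let $X'$ be the total length removed from the left at $v$. Our choice of rates ensures that
$$X'\le X-\kappa'\min(X,O).\tag{2}$$
This is a calculation at a single node, given in Appendix B. Therefore $\vartheta_v\le X'\le f_v(C)$. By induction on the steps, every node of color $c$ is active in the cascade from $\{c\}$ with thresholds $\vartheta$. $\square$

On the event $\mathcal A$, let $c^*$ denote the color of $t$.

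**Lemma 6.** $\ \mathbb E^*\ln L_{c^*}\ge-28\mu-72\mu^2$.

*Proof.* For an interval $J$, define
$$N_v(J)=\mathbf 1[\xi_v\in J]-|J\cap(0,\xi_v]|.$$
Add idle steps so that there are always $|E|$ steps. If step $i$ is in the first phase, let $c_i$ be its color and put $m_i=\eta_vN_v(J)$, where $v$ and $J$ are its node and interval. Otherwise put $m_i=0$ and let $c_i$ be an arbitrary color. Define
$$M_1=\sum_im_i,\qquad W=\sum_im_i\mathbf 1[c_i=c^*],\qquad M_2=\sum_{\text{second-phase steps}}\eta_vN_v\bigl(J\cap(h_v,2h_v]\bigr).$$

Each rate at $v$ satisfies $\ln r\ge r-1-\frac92\eta_v^2$. At most one step succeeds at each node, and $\sum_v\eta_v^2\le16\mu^2$. Hence (1) gives
$$\ln L_{c^*}\ge3M_1-4W-M_2-72\mu^2.\tag{3}$$

We use two facts to bound the right side. First, when all thresholds except $\xi_v$ are fixed, monotonicity shows that $\mathcal A=\{\xi_v\le\zeta\}$ for some $\zeta\in[0,\infty]$. Second, for a fixed interval $J$,
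$$\mathbb E\bigl[N_v(J)\,\mathbf 1[\xi_v\le\zeta]\bigr]=e^{-\zeta}\,|J\cap(0,\zeta]|,\tag{4}$$
where the right side is read as zero for $\zeta=\infty$. Indeed, $N_v(J)$ has mean zero. By memorylessness, its mean given $\xi_v>\zeta$ is $-|J\cap(0,\zeta]|$.

*The second phase.* Fix $v$, the other thresholds, and the coins of the rule. Consider the hypothetical run in which every step at $v$ fails, stopped if a step at $v$ has an infinite interval. Let $I_1=(0,h]$ be the union of its first-phase intervals at $v$. Let $I_2$ be the union of its second-phase intervals at $v$, intersected with $(h,2h]$. Neither set depends on $\xi_v$.

The actual run agrees with this run until $v$ is colored. Later intervals lie to the right of $\xi_v$, where $N_v$ vanishes. Thus $v$ contributes $\eta_vN_v(I_1)$ to $M_1$ and $\eta_vN_v(I_2)$ to $M_2$. We also have
$$|I_2\cap(0,\zeta]|\le\min(h,\zeta)=|I_1\cap(0,\zeta]|.$$
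Apply (4), average over the fixed variables, and sum over $v$. This gives
$$\mathbb E^*M_2\le\mathbb E^*M_1.\tag{5}$$

*The first phase.* Let $\mathcal F_i$ be the record of the first $i$ steps, including successful points. Put $y_c(i)=\Pr[c^*=c\mid\mathcal F_i,\mathcal A]$. The positions of past successful points do not affect the future, so $y(i)$ is the share vector after step $i$.

Conditional on $\mathcal A$, the sequence $y(i)$ is a martingale of probability vectors. Its increments $\Delta_i=y(i)-y(i-1)$ are orthogonal, so
$$\mathbb E^*\sum_i\|\Delta_i\|_2^2\le1.$$

Condition on $\mathcal F_{i-1}$ and the edge chosen in step $i$. Memorylessness and (4) show that the conditional $\mathbb E^*$-mean of $m_i$ is nonnegative. In the first phase, Lemma 4 gives $y_{c_i}(i-1)\le1/2$. Since $m_i$ and $c_i$ are determined by $\mathcal F_i$,
$$\mathbb E^*\bigl[m_i\mathbf 1[c_i=c^*]\bigr]=\mathbb E^*\bigl[m_i\,y_{c_i}(i)\bigr]\le\tfrac12\mathbb E^*m_i+\mathbb E^*\bigl[|m_i|\,\|\Delta_i\|_2\bigr].$$

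The intervals at a node are disjoint, so $\sum_im_i^2\le\sum_v\eta_v^2(1+\xi_v^2)$. Conditioning on $\xi_v\le\zeta$ can only decrease the mean of $\xi_v^2$, so $\mathbb E^*\xi_v^2\le2$. Therefore $\mathbb E^*\sum_im_i^2\le48\mu^2$. Summing over $i$ and applying Cauchy–Schwarz yields
$$\mathbb E^*W\le\tfrac12\mathbb E^*M_1+\sqrt{48}\,\mu.\tag{6}$$

When (5) and (6) are substituted into (3), the terms in $\mathbb E^*M_1$ cancel. The lemma follows because $4\sqrt{48}<28$. $\square$

*Proof of Theorem 3.* Let $S=\emptyset$. The claim is trivial if $P_T(t)=0$. Otherwise Lemma 5, Jensen's inequality and Lemma 6 give
$$\sum_{c\in T}P_{\{c\}}(t)\ \ge\ \sum_{c\in T}\mathbb E\bigl[L_c\,\mathbf 1[t\text{ receives color }c]\bigr]\ =\ P_T(t)\,\mathbb E^*L_{c^*}\ \ge\ \rho\,P_T(t).$$

For general $S$, condition on the final active set $A$ of the cascade from $S$. This event consists of a condition on the thresholds inside $A$, together with $\theta_v>f_v(A)$ for every $v\notin A$. The thresholds outside $A$ thus remain independent and uniform on $(f_v(A),1)$.

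Additional seeds now spread according to the threshold model on $V\setminus A$ with functions
$$f_v^A(B)=\frac{f_v(A\cup B)-f_v(A)}{1-f_v(A)}.$$
No defect has increased. If $t\notin A$, apply the case already proved to this model and to $T\setminus A$. If $t\in A$, all conditional gains are zero. Averaging over $A$ completes the proof. $\square$

### 4.2 The Greedy Algorithm and Further Consequences

The algorithm only evaluates the given threshold functions. Unlike Galg-L and Galg-U in [3], it needs no submodular bounds as input.

---

**Algorithm 1** Greedy

**Input:** a network, a budget $k$, an accuracy $\delta>0$
**Output:** a seed set $S$

1. Set $S=\emptyset$.
2. Repeat $k$ times: estimate $\sigma(S\cup\{u\})$ within $\delta/2$ for every $u\notin S$, and add a node with the largest estimate.
3. Return $S$.

---

**Theorem 7.** *Under the assumptions of Theorem 3, Algorithm 1 uses $\mathrm{poly}(n,1/\delta)$ simulations. With probability at least $1-1/n$, its approximation ratio is at least*
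$$(1-1/e)\,e^{-28\mu-72\mu^2}-\delta.$$

*Proof.* By Hoeffding's inequality, $O(n^2\delta^{-2}\log n)$ simulations per estimate make all estimates accurate with the stated probability. The rest is the argument of [7].

Sum Theorem 3 over $t$, with $T$ an optimal set. Each iteration then gains at least $\frac\rho k(\mathrm{OPT}-\sigma(S))-\delta$. After $k$ iterations,
$$\sigma(S)\ge(1-e^{-\rho})\,\mathrm{OPT}-k\delta.$$
Finally, $\mathrm{OPT}\ge k$, and concavity gives $1-e^{-\rho}\ge(1-1/e)\rho$. $\square$

Fix a rational $\gamma\in(0,1]$. Consider networks with at most $n^\gamma$ non-submodular nodes, each of defect at most $\kappa(n)\le1/8$. Theorems 1 and 7 give the following transition.

| Defect $\kappa(n)$ | Approximability |
|---|---|
| $o(n^{-\gamma/2})$ | Greedy achieves $1-1/e-o(1)$. |
| $O(n^{-\gamma/2})$ | Greedy achieves a constant ratio. |
| $\omega(n^{-\gamma/2})$ | Every constant ratio is NP-hard. |

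We can also bound the size of the probabilistic-AND gates used in [3]. Call a network a *$\delta$-gate* if it has inputs $s_1,s_2$ and an output $t$ with $P_{\{s_1,s_2\}}(t)=1$ and $P_{\{s_i\}}(t)\le\delta$ for $i=1,2$.

**Corollary 8.** *Let $0<\varepsilon\le1/16$ and $0<\delta\le1/4$. Among $\delta$-gates made of submodular nodes and copies of $g_\varepsilon$, the least number of copies is*
$$\Omega\bigl(\varepsilon^{-2}\log(1/\delta)\bigr)\qquad\text{and}\qquad O\bigl(\varepsilon^{-2}(\log(1/\delta))^{\log_23}\bigr).$$
*In particular, it is $\Theta(\varepsilon^{-2})$ for fixed $\delta$.*

*Proof.* For a gate with $\ell$ copies, apply Theorem 3 with $\mu=2\varepsilon\sqrt\ell$. It gives
$$28\mu+72\mu^2\ge\ln\frac1{2\delta}\ge\frac12\ln\frac1\delta\ge\ln2.$$
So $\mu$ is bounded away from zero, and consequently $\mu^2=\Omega(\log(1/\delta))$.

For the upper bound, take a square gadget on $V_0=\{s_1,s_2\}$ with a linear output node reading $V_w$. By Lemma 2, some $w=O(1/\varepsilon)$ gives a $1/9$-gate. Feeding two independent $\delta$-gates into a third gives error at most $\delta^2+2\delta\cdot\delta=3\delta^2$. After $j$ rounds of this construction, there are $O(3^j\varepsilon^{-2})$ copies and the error is at most $3^{-2^j-1}$. $\square$

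**Remark.** The defect assumption in Theorem 3 cannot be replaced by $\varepsilon$-almost submodularity. Put $v_0=s_1$, and give each of $v_1,\dots,v_\ell$ the in-neighbors $v_{i-1}$ and $s_2$. Let its threshold function be $0$ on $\{s_2\}$, $1-\varepsilon$ on $\{v_{i-1}\}$, and $1$ on both. This function is $\varepsilon$-AS, with upper bound $\mathbf 1[v_{i-1}\in A]$, but its defect is one. The two seeds together activate $v_\ell$ surely, while their separate probabilities sum to $(1-\varepsilon)^\ell$.

## 5 Conclusion and Future Work

When marginal gains are almost diminishing, local errors accumulate according to their Euclidean norm. The basic gadget of Li et al. causes hardness down to $\varepsilon$ of order $1/\sqrt\ell$. Below that scale, greedy loses asymptotically nothing on any network whose $\ell$ non-submodular nodes have defect $O(\varepsilon)$.

For small total defect $\mu$, our bounds determine the loss from $1-1/e$ up to a constant factor, and the exact constant is open. For large $\mu$, they leave the best ratio between $e^{-O(\mu^2)}$ and $e^{-\Omega(\mu)}$. A related open question is the exact dependence on $\delta$ in Corollary 8.

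## Supplementary Material

## A Missing Proof of Theorem 1

*Proof.* We use Feige's theorem on maximum coverage [10]. For every fixed $x\in(1-1/e,1)$, it is NP-hard to distinguish instances in which $k$ sets cover all elements from instances in which any $k$ sets cover at most an $x$-fraction.

Let $N\ge k$ be the total number of sets and elements. We may assume that $N$ is large and that every element lies in some set. Given $w$, a rational $\lambda\le w$, and $n\ge N+3w^2$, build the following network.

1. Create a node with no in-neighbors for each set.
2. Create a node for each element, activated surely by any set containing it.
3. Attach a square gadget of width $w$, with $\varepsilon=\lambda/w$, to the element nodes.
4. Add linear nodes with in-neighborhood $V_w$ until there are $n$ nodes.

The network is acyclic. It has $w^2$ non-submodular nodes, each of defect at most $2\lambda/w$, so its total defect is at most $2\lambda$.

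If $k$ sets cover all elements, seeding them activates every node except the other set nodes. Hence $\mathrm{OPT}\ge n-N$.

In the other case, consider any $k$ seeds. A seeded element can be charged to a set containing it, so $x_0\le x$. Each unseeded node from step 4 is active with probability $\mathbb E\,x_w$. Lemma 2 gives
$$\frac{\mathrm{OPT}}n\le\Phi_{\lambda/2}(x)+\frac{(1+\lambda)N}{w}+\frac{2N+3w^2}{n}.\tag{7}$$

For (a), choose a rational $\lambda$ with $2e\mu/11<\lambda\le\mu/2$. This is possible because $4e<11$. Then
$$\Phi_{\lambda/2}(1-1/e)=(1-1/e)e^{-\lambda/(2e)}<(1-1/e)e^{-\mu/11}.$$
By continuity, we can fix $x>1-1/e$ with $\Phi_{\lambda/2}(x)<(1-1/e)e^{-\mu/11}$. Take $w=N^2$ and $n=N^6$. The other terms in (7) tend to zero, so the stated ratio would distinguish the two cases.

For (b), fix a rational $\delta\in(0,1/2]$. Take $x=2/3$ and a rational $\lambda$ with $e^{-\lambda/6}\le\delta$. Put
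$$n=N^{\lceil4/\gamma\rceil},\qquad w=\lfloor\delta n^{\gamma/2}\rfloor.$$
Then $w^2\le n^\gamma$. For large $N$ we also have $n\ge N+3w^2$ and $2\lambda/w\le\kappa(n)$, so the network belongs to the required class. The right side of (7) is at most $\delta+3\delta^2+o(1)$. Since $\delta$ can be arbitrarily small, every constant ratio is NP-hard. $\square$

## B Missing Proof of Inequality (2)

*Proof.* Drop the subscript $v$. Let $z$ be the right endpoint of the last interval at $v$. Call an interval *own* if its step has color $c$, and *foreign* otherwise.

Then $X$ and $O$ are the probabilities that the first point of a rate-one Poisson process falls in an own or a foreign interval of $(0,z]$, respectively. Likewise, $X'$ is the probability of an own interval under rate $r$.

Let $\phi(x)=(1-\eta)x/(1-\eta x)$. This increasing function multiplies the odds $x/(1-x)$ by $1-\eta$.

*Claim.* For any finite sequence of consecutive intervals starting at zero, with rate $1-\eta$ on own intervals and $1+3\eta$ on foreign intervals, we have $X'\le\phi(X)$.

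We use induction on the number of intervals. The claim is immediate if there are none, or if the first is infinite. Otherwise let the first have length $a$. Let $X_1,X_1'$ be the quantities for the remaining intervals, shifted to start at zero.

Suppose that the first interval is own. Put $q=1-e^{-a}$ and $q'=1-e^{-(1-\eta)a}$. Convexity gives $e^{(1-\eta)a}-1\le(1-\eta)(e^a-1)$, so $q'\le\phi(q)$. Since $1-X=(1-q)(1-X_1)$,
$$1-X'=(1-q')(1-X_1')\ge\frac{(1-q)(1-X_1)}{(1-\eta q)(1-\eta X_1)}\ge\frac{1-X}{1-\eta X}=1-\phi(X).$$

Suppose that it is foreign. Put $s=e^{-a}$ and $s'=e^{-(1+3\eta)a}$. Convexity gives $e^{(1+3\eta)a}-1\ge(1+3\eta)(e^a-1)$. Also $(1+3\eta)(1-\eta)\ge1$ because $\eta\le1/2$. Hence $s'\le\phi(s)$, and
$$X'=s'X_1'\le\phi(s)\phi(X_1)\le\phi(sX_1)=\phi(X).$$
The last inequality reduces to $\eta(1-s)(1-X_1)\ge0$. This proves the claim.

Since $\eta=4\kappa$, whenever the claim applies we have
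$$X-X'\ge\frac{\eta X(1-X)}{1-\eta X}\ge\frac{\eta}{2-\eta}\min(X,1-X)\ge2\kappa'\min(X,1-X).\tag{8}$$
If the last step is in the first phase, or if $z\le2h$, the claim applies directly. Inequality (2) then follows from $1-X\ge O$.

In the remaining case the last step is in the second phase and $z>2h$. All of $(h,z]$ is own. Extend the own region to infinity, at rate one. For $a\in[2h,\infty]$, let $X(a)$ and $X'(a)$ be the two probabilities for $(0,a]$, and put $D(a)=X(a)-X'(a)$. We bound $D$ at both ends.

At $a=2h$, the inequality $O\le1-e^{-h}$ gives
$$X(2h)=1-e^{-2h}-O\ge O(1-O).$$
Also $1-X(2h)\ge O$. Thus (8) gives $D(2h)\ge2\kappa'O(1-O)$.

At $a=\infty$, we have $X(\infty)=1-O$. All foreign intervals lie in $(0,h]$, so $X'(\infty)$ is unchanged if the rate on all of $(h,\infty)$ is set to $1-\eta$. Thus (8) also gives $D(\infty)\ge2\kappa'O(1-O)$.

Both processes have rate one beyond $2h$, so $D(a)$ is an affine function of $e^{-a}$ there. Consequently
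$$X-X'=D(z)\ge2\kappa'O(1-O)\ge\kappa'\min(O,1-O)\ge\kappa'\min(O,X),$$
which is (2). $\square$
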